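# QUADRATIC ORDER CONDITIONS OF A LOCAL MINIMUM FOR BANG-SINGULAR EXTREMALS WITH A VECTOR CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal control problems with terminal equalities and inequalities, linear in a vector control that ranges over a polytope. The examined extremal consists of finitely many bang and singular arcs, lying inside faces of any dimension. The vector fields need not commute, and the Lagrange multipliers need not be unique. We assume a strict maximality condition, with zeros of order at most two at the junctions, and a regularity of the junctions, which is automatic for their standard types.

For such extremals we obtain an adjoint pair of conditions for a Pontryagin minimum. The necessary condition requires nondegenerate equality constraints. The sufficient one is equivalent to quadratic growth of the violation function, with the same constant. Each junction contributes a functional of degree two and a functional of degree three, and an example shows that the latter cannot be omitted. If the control fields are linearly independent and commute along each singular face (they always do along an edge), the same criterion characterizes growth in a strong neighborhood.

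*Key words:* bang-singular extremal, Pontryagin minimum, strong minimum, order of estimation, second and third variations, junction conditions.

## 1 Statement of the problem and preliminaries

Our object is the control system

$$\dot x=f(x)+\sum_{i=1}^k u_i g_i(x),\qquad u(t)\in U,\quad t\in[0,T],\tag{1}$$

where $x\in R^n$, and $U\subset R^k$ is a compact convex polyhedron with nonempty interior. With $p=(x(0),x(T))$, Problem A is

$$\varphi_0(p)\to\min,\qquad \varphi_i(p)\le0,\ \ i=1,\dots,\nu,\qquad K(p)=0.\tag{2}$$

All data are smooth. We write $g_u=\sum u_ig_i$ and $[f,g]=g'f-f'g$.

A pair $w=(x,u)$ satisfying (1) is called a *process*. Fix a process $\hat w$ that satisfies the terminal constraints. After dropping the inactive ones, we may suppose that $\varphi_i(\hat p)=0$ for $i=0,\dots,\nu$.

Put $\Psi=(\varphi_0,\dots,\varphi_\nu,K)$, with values in $R^s$, and $\Psi'=\Psi'(\hat p)$. For $z=(z_0,\dots,z_\nu,z_K)\in R^s$ let $\sigma(z)=\sum z_i^++|z_K|$. The *violation function* of a process is $\sigma(w)=\sigma(\Psi(p))$.

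**Definition 1.1.** Processes $w_m$ form a *Pontryagin sequence* if $|x_m(0)-\hat x(0)|+\|u_m-\hat u\|_1\to0$. The process $\hat w$ is a *Pontryagin minimum* ($\Pi$-minimum) if no such sequence satisfies the terminal constraints with $\varphi_0(p_m)<0$. A *strong minimum* is defined in the same way, with the sole requirement $\|x_m-\hat x\|_C\to0$.

Put $\hat f=f+g_{\hat u(t)}$. Fields and their derivatives written without an argument are taken at $\hat x(t)$.

**Definition 1.2.** The *Lyusternik condition* holds if the vectors $K'(\hat p)(\bar x(0),\bar x(T))$, where $\dot{\bar x}=\hat f'\bar x+g_{\bar u}$ and $\bar u\in L_\infty$, fill the whole space.

We shall use Hoffman's lemma [12]: the distance from a point to the solution set of a consistent finite system of linear equalities and inequalities is at most a constant times the residual. The constant does not depend on the right-hand sides.

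## 2 Maximum Principle and extremals of mixed type

Consider triples $\lambda=(\alpha,\beta,\psi)$ such that, with $l=\alpha\varphi+\beta K$,

$$\dot\psi=-\psi\hat f',\qquad \psi(0)=l_{x_0},\qquad \psi(T)=-l_{x_T}.\tag{3}$$

We identify $\lambda$ with the covector $(\alpha,\beta)$ on $R^s$, and put $\|\lambda\|=\max(|\alpha_0|,\dots,|\alpha_\nu|,|\beta|)$. The switching covector and the deficiency of the Pontryagin function are

$$S[\lambda](t)\,u=\psi g_u,\qquad d[\lambda](t,u)=-S[\lambda](t)(u-\hat u(t)).$$

The symbol $[\lambda]$ will often be omitted. Let $\Lambda$ be the set of $\lambda$ with $\|\lambda\|=1$, $\alpha\ge0$, and $d\ge0$ on $[0,T]\times U$. The Maximum Principle states that $\Lambda\neq\emptyset$. Note that $\lambda z\le\sigma(z)$ for $\lambda\in\Lambda$.

Necessary and sufficient conditions that differ only by the strengthening of an inequality are called *adjoint*. Such pairs are known in two extreme situations. For totally singular extremals ($S\equiv0$ for all $\lambda\in\Lambda$) they are given by Dmitruk [1, 2], on the basis of the general theory [3]. For bang-bang extremals they are due to Milyutin and Osmolovskii [4]; see also the sufficient conditions of [5] and, for a double switching, [6].

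Extremals of the intermediate, mixed type are singled out in [1] as almost unexplored. For these, Aronna, Bonnans, Dmitruk and Lotito [7] later proved necessary conditions for a vector control, and a matching sufficient condition for a scalar control. Hamiltonian methods give sufficient conditions, in terms of one multiplier, for particular structures. Examples are the bang-bang-singular extremals of Poggiolini and Stefani [8], and the singular arcs with unbounded vector control of Chittaro and Stefani [9]. For piecewise regular extremals see [10]. To our knowledge, no adjoint pair has been available for mixed extremals with a vector control and noncommuting fields. We give one under three assumptions.

For a face $F$ of $U$, let $\vec F$ be the subspace parallel to it. The set $U$ itself and its vertices count as faces.

**Assumption 1.** Junction points $0<t_1<\dots<t_N<T$ divide $[0,T]$ into arcs. On each closed arc, $\hat u$ extends to a $C^1$ function with values in the relative interior of one face $F$.

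At a junction $t_j$, the superscripts $-$ and $+$ refer to the left and right arcs and to the one-sided limits. We put $[\hat u]=\hat u^+-\hat u^-$. Let $Z_j$ be the smallest face containing $\hat u^-$ and $\hat u^+$. Put $Z(t_j)=Z_j$, and $Z(t)=F$ at all other points.

**Assumption 2.** There is $\hat\lambda\in\Lambda$ such that $\hat d=d[\hat\lambda]$ is positive for all $t$ and all $u\in U\setminus Z(t)$. Moreover, on each side of a junction and near it,
$$\hat d(t,u)\ge \mathrm{const}\cdot(t-t_j)^2\,\mathrm{dist}(u,F^\pm),\qquad \mathrm{const}>0.$$

Let $\mathcal L$ be the linear space of all solutions of (3) with $S(t)=0$ on $\vec Z(t)$ for every $t$. It contains $\Lambda$. Introduce the forms

$$V(y,u)=-\tfrac12\psi[g_y,g_u],\quad Q(y,y)=-\tfrac12\psi[g_y,[g_y,\hat f]],\quad E(y,y,u)=-\tfrac13\psi[g_y,[g_y,g_u]].$$

Let $\mathcal G\subset\mathcal L$ be the subspace given by the Goh condition [11]: $V(t)=0$ on $\vec F\times\vec F$ along each arc. Since $\dot Se=\psi[\hat f,g_e]$, the function $S$ is $C^2$ on closed arcs, and

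$$(\dot S^+-\dot S^-)e=-2V(t_j)([\hat u],e).\tag{4}$$

With $\hat S=S[\hat\lambda]$, define
$$Z_j^\pm=\{v\in Z_j:\ \dot{\hat S}{}^\pm(v-\hat u^\pm)=0\}.$$
Because $\hat d\ge0$, these sets are faces, and $F^\pm\subset Z_j^\pm\subset Z_j$.

**Assumption 3.** For every $\lambda\in\mathcal G$, every $j$ and both signs, $\dot S^\pm=0$ on $\vec Z_j^\pm$. Also, $V(t_j)$ vanishes on $\vec Z_j^\pm\times\vec Z_j^\pm$ and on $(\vec Z_j^-\cap\vec Z_j^+)\times\vec Z_j$.

**Lemma 2.1.** *Assumption 3 holds at a junction in each of the following cases:*

*a) one of the faces $F^\pm$ contains the other;*

*b) $Z_j^\pm=F^\pm$, and either $\vec F^-\cap\vec F^+=\{0\}$ or $\vec Z_j=\vec F^-+\vec F^++R[\hat u]$.*

**Proof.** a) Let, say, $Z_j=F^+$. Then $\dot S^+$ and $V(t_j)$ vanish on $\vec Z_j$, and by (4) so does $\dot S^-$.

b) Only the last requirement needs a check. If $e\in\vec F^-\cap\vec F^+$, then $V(t_j)(e,\cdot)$ vanishes on $\vec F^\pm$ by the Goh condition, and on $[\hat u]$ by (4). ∎

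For instance, let $U$ be a cube. Case a) covers a component entering or leaving its singular regime. Case b) covers a regular switching of one component, whatever number of the others stay singular. It also covers regular simultaneous switchings of a bang-bang control.

On a given side of $t_j$, call a vertex $v$ *hard* if $v\in Z_j\setminus Z_j^\pm$, and *soft* if $v\in Z_j^\pm\setminus F^\pm$. For small $\tau=t-t_j$,

$$\hat d(t,v)\asymp|\tau|\ \text{ for hard } v,\qquad \hat d(t,v)\asymp\tau^2\ \text{ for soft } v.\tag{5}$$

Together with Assumption 3, this gives $|d[\lambda]|\le \mathrm{const}\,\|\lambda\|\,\hat d$ for $\lambda\in\mathcal G$.

Assumptions 1–3 are in force from now on. They leave out chattering, higher-order contact at junctions, and the totally singular boundary controls of [1].

## 3 Quadratic order of estimation

For a process put $\delta x=x-\hat x$, $\delta u=u-\hat u$ and $y(t)=\int_0^t\delta u$. Our order is

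$$\gamma(w)=|\delta x(0)|^2+|y(T)|^2+\int_0^T|y|^2dt+\int_0^T\hat d(t,u(t))\,dt.\tag{6}$$

The first three terms form the order of [1]. The last one plays the role of the term $\int|t-t_j||\delta u|\,dt$ in the theory of broken extremals [4]. Since $y$ is uniformly Lipschitzian and $y(0)=0$,

$$\|y\|_\infty\le \mathrm{const}\cdot\gamma^{1/3}.\tag{7}$$

If $\gamma=\varepsilon^2$, two time scales appear at a junction. Hard vertices can act for a time of order $\varepsilon$, and soft ones for a time of order $\varepsilon^{2/3}$. Both contribute amounts of order $\gamma$ to the Lagrange function.

## 4 The second and third variations, and the critical cone

Given $y$ and $\xi(0)$, put $y_T=y(T)$ and

$$\dot\xi=\hat f'\xi+[g_y,\hat f],\qquad \bar p=(\xi(0),\ \xi(T)+g_{y_T}),\tag{8}$$

$$\Omega_0[\lambda]=\tfrac12l''(\bar p,\bar p)-\psi(T)\,g_{y_T}'\big(\xi(T)+\tfrac12g_{y_T}\big)+\int_0^T\Big(Q(y,y)-\psi[g_y,\hat f]'\xi-\tfrac12\psi\hat f''(\xi,\xi)\Big)dt.$$

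**Lemma 4.1.** *On a Pontryagin sequence, with $\xi(0)=\delta x(0)$, we have $\Psi(p)=\Psi'\bar p+o(\sqrt\gamma)$. Uniformly on bounded subsets of $\mathcal L$, we also have $\lambda\Psi(p)=\Phi[\lambda]+o(\gamma)$, where*

$$\Phi[\lambda]=\Omega_0[\lambda]+\int_0^T\big(-S\,\delta u+V(y,\delta u)+E(y,y,\delta u)\big)dt.$$

**Proof.** We use the nonlinear form of the Goh transformation, $x=e^{g_y}(q)$, where $e^g$ is the time-one flow of $g$. In terms of pull-backs,
$$\dot q=(e^{g_y})^*(\hat f+g_{\delta u})-\int_0^1(e^{\tau g_y})^*g_{\delta u}\,d\tau .$$
Hence, with all fields taken at $q$,

$$\dot q=\hat f+[g_y,\hat f]+\tfrac12[g_y,[g_y,\hat f]]+\tfrac12[g_y,g_{\delta u}]+\tfrac13[g_y,[g_y,g_{\delta u}]]+O(|y|^3).$$

For $\zeta=q-\hat x$, Gronwall's lemma gives $\|\zeta\|_\infty+\|\dot\zeta\|_1=O(\sqrt\gamma)$. As $\|\delta u\|_2\to0$,

$$\sup_t\Big|\int_0^t[g_y,g_{\delta u}]\Big|+\sup_t\Big|\int_0^t[g_y,g_{\delta u}]'\Big|=o(\sqrt\gamma).\tag{9}$$

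Therefore $\|\zeta-\xi\|_\infty=o(\sqrt\gamma)$. Further,
$$\delta x(T)=\zeta(T)+g_{y_T}+g_{y_T}'\big(\zeta(T)+\tfrac12g_{y_T}\big)+o(\gamma),$$
which proves the first assertion.

By (3),
$$l(p)=\psi(0)\zeta(0)-\psi(T)\delta x(T)+\tfrac12l''(\bar p,\bar p)+o(\gamma).$$
Write $\psi(0)\zeta(0)-\psi(T)\zeta(T)=-\int(\psi\zeta)^{\cdot}\,dt$, and expand the equation for $q$ about $\hat x$ to second order in $(\zeta,y)$. The linear term is
$$-\int\psi[g_y,\hat f]\,dt=\int\dot Sy\,dt=S(T)y_T-\int S\,\delta u\,dt.$$
The term $\int\psi[g_y,g_{\delta u}]'\zeta\,dt$ is $o(\gamma)$, by (9) and integration by parts. The remaining terms give $\Phi$. ∎

We now describe the limit objects. In integrals with respect to $\tau\in R$, the sign $\pm$ is that of $\tau$.

**Definition 4.1.** A *transition* at $t_j$ is a Lipschitz function $\eta:R\to R^k$, constant near $-\infty$ and near $+\infty$, with $\dot\eta(\tau)\in Z_j-\hat u^\pm$. A *variation* $\bar w$ consists of:

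- a vector $\xi(0)$;
- a function $y$, Lipschitzian on each arc, with $y(0)=0$ and $\dot y=\bar u\in\vec F$;
- transitions $\eta_j$ with $\eta_j(\pm\infty)=y(t_j\pm0)$.

The *critical cone* $\mathcal K$ is the set of variations for which (8) gives $\sigma(\Psi'\bar p)=0$.

The second variation and its order are

$$\Omega[\lambda](\bar w)=\Omega_0[\lambda]+\int_0^TV(y,\bar u)\,dt+\sum_j\int\big(-\tau\dot S^\pm\dot\eta_j+V(t_j)(\eta_j,\dot\eta_j)\big)d\tau,$$

$$\gamma(\bar w)=|\xi(0)|^2+|y_T|^2+\int_0^T|y|^2dt-\sum_j\int\tau\dot{\hat S}{}^\pm\dot\eta_j\,d\tau .$$

The jump of a transition can be changed by any vector $e\in\vec Z_j$. To do so, move the two half-lines apart by $\ell$ each, and in the gap $|\tau|<\ell$ put

$$\dot\eta=\tfrac12(\hat u^-+\hat u^+)+\frac{e}{2\ell}-\hat u^\pm .\tag{10}$$

This is allowed when $|e|/\ell$ is small, because the midpoint of $\hat u^-$ and $\hat u^+$ lies in the relative interior of $Z_j$.

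**Definition 4.2.** A *cycle* is a Lipschitz function $c:R\to R^k$ with compact support. It is a cycle *at an interior point $t$* of an arc if $\dot c\in F-\hat u(t)$. It is a *junction cycle* at $t_j$ if $\dot c(\tau)\in Z_j^\pm-\hat u^\pm$.

For cycles at an interior point we use Dmitruk's functional [1], written here through Lie brackets:
$$L[\lambda,t](c)=\int\big(Q(t)(c,c)+E(t)(c,c,\dot c)\big)d\tau .$$
For junction cycles we put

$$L_j[\lambda](c)=\int\Big(-\tfrac12\tau^2\ddot S^\pm\dot c+\tau\dot V^\pm(c,\dot c)+Q^\pm(c,c)+E(t_j)(c,c,\dot c)\Big)d\tau,$$

$$\gamma_j(c)=\int\Big(|c|^2-\tfrac12\tau^2\ddot{\hat S}{}^\pm\dot c\Big)d\tau .$$

The dilation $c\mapsto h\,c(\cdot/h)$ multiplies each of these three functionals by $h^3$.

## 5 Conditions for a Π-minimum

For $a\ge0$, let $M_a$ be the compact set of $\lambda\in\Lambda\cap\mathcal G$ such that $d[\lambda]\ge a\hat d$ on $[0,T]\times U$, and

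$$L[\lambda,t](c)\ge a\int|c|^2d\tau\tag{11}$$

for all interior points $t$ of the arcs and all cycles at $t$.

**Definition 5.1.** *Condition $C_a$* holds if $M_a\ne\emptyset$ and, for all $\bar w\in\mathcal K$ and all junction cycles $c_1,\dots,c_N$,

$$\max_{\lambda\in M_a}\Big(\Omega[\lambda](\bar w)+\sum_jL_j[\lambda](c_j)\Big)\ \ge\ a\Big(\gamma(\bar w)+\sum_j\gamma_j(c_j)\Big).\tag{12}$$

**Theorem 5.1.** *Let Assumptions 1–3 hold.*

*i) If $\hat w$ is a $\Pi$-minimum and the Lyusternik condition holds, then $C_0$ holds.*

*ii) If $C_a$ holds with $a>0$, then on every Pontryagin sequence with $w_m\neq\hat w$*

$$\liminf\ \sigma(w_m)/\gamma(w_m)\ \ge\ a.\tag{13}$$

*In particular, $\hat w$ is a strict $\Pi$-minimum.*

*iii) Conversely, if (13) holds with some $a>0$ on all such sequences, then $C_a$ holds with the same $a$.*

The proof is in the Appendix. Assertions ii) and iii) need no nondegeneracy of the terminal constraints.

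**Remark 5.1.** If $\Lambda$ is a single point, (12) splits into $\Omega\ge a\gamma$ on $\mathcal K$ and the pointwise conditions $L_j\ge a\gamma_j$. In general we keep the junction cycles under the maximum. Cycles inside an arc can be placed side by side, and the resulting convexity turns them into the restriction (11) on the multiplier, as in [1, 2]. At a junction there is room for only one cycle of a given scale.

## 6 Conditions for a strong minimum

**Theorem 6.1.** *Let Assumptions 1–3 hold, and let $g_1,\dots,g_k$ be linearly independent along $\hat x$. Suppose that $[g_e,g_{e'}]\equiv0$ near each arc for all $e,e'\in\vec F$; this is automatic if $\dim F\le1$.*

*Then, for $a>0$, condition $C_a$ is equivalent to the validity of (13) on all sequences of processes $w_m\ne\hat w$ with $\|x_m-\hat x\|_C\to0$. In particular, it implies a strict strong minimum.*

**Proof.** One implication follows from Theorem 5.1 iii). For the other, we first extend Lemma 4.1 to such sequences.

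Linear independence gives $\delta u\to0$ weakly-$*$ [1, Lemma 1.2], so $\gamma\to0$. On an arc write $y=y'+y''$, with $y'\in\vec F$ and $y''\perp\vec F$. The values of $\dot y''$ lie in a pointed cone, whence $\|\dot y''\|_1=O(\|y\|_\infty)\to0$.

Both integrands in (9) are skew forms $B(t)(y,\dot y)$, Lipschitzian in $t$ and vanishing on $\vec F\times\vec F$. Thus $B(y,\dot y)=B(y,\dot y'')+B(y'',\dot y')$. After integrating the last term by parts, we bound the integral over any part of the arc by
$$O(\|y\|_\infty^2+\|y\|_2\|\dot y''\|_2)=o(\sqrt\gamma),$$
in view of (7). So (9) holds, and with it Lemma 4.1. The rest is proved in the Appendix, together with Theorem 5.1 ii). ∎

In the most common situation the criterion contains no auxiliary functionals.

**Corollary 6.1.** *Let Assumptions 1 and 2 hold, and let $g_1,\dots,g_k$ be linearly independent along $\hat x$. Let every $Z(t)$ be a vertex or an edge, and let $\dot{\hat S}[\hat u]\neq0$ at each switching between two vertices. Then Theorems 5.1 and 6.1 apply, with the following simplifications.*

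- *$M_a$ consists of the $\lambda\in\Lambda$ with $d\ge a\hat d$ and $Q(e,e)\ge a|e|^2$ along the singular edges.*
- *The junction cycles may be omitted from (12).*
- *At a switching, the jump of $y$ is $\tau_j[\hat u]$ with $\tau_j\in R$. The junction term in $\Omega$ may be replaced by*
$$V(t_j)\big(y(t_j-0),y(t_j+0)\big)+\tfrac12\dot S[\hat u]\,\tau_j^2,$$
*and that in $\gamma$ by $\frac12\dot{\hat S}[\hat u]\,\tau_j^2$.*
- *At the other junctions, the jump is any vector of $\vec Z_j$, and only the term with $V$ remains.*

**Proof.** Lemma 2.1 gives Assumption 3. The forms $V$ and $E$ vanish on a line, so $\mathcal G=\mathcal L$ and (11) reduces to $Q\ge a$.

At a switching, all junction cycles are zero. At another junction they move along an edge with direction $e$, where $Q^-(e,e)=Q^+(e,e)$. Hence $L_j\ge a\gamma_j$ for every $\lambda\in M_a$.

Transitions move along a line, which gives the term with $V$. At a switching, $\dot S^-[\hat u]=\dot S^+[\hat u]$ by (4), and $\dot\eta=\mp\mu(\tau)[\hat u]$ with $0\le\mu\le1$. The remaining term of $\Omega-a\gamma$ is $(\dot S-a\dot{\hat S})[\hat u]\int|\tau|\mu\,d\tau$. Its coefficient is nonnegative on $M_a$, and the least value of the integral for a given jump is $\tau_j^2/2$. ∎

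## 7 The conditions at junction points

Transitions yield an explicit inequality.

**Proposition 7.1.** *Under the hypotheses of Theorem 5.1 i), let $\Lambda$ be a single point. Then at $t_j$, for all $v\in Z_j$,*
$$\psi[f+g_u,f+g_v]\ge0\quad\forall u\in F^-,\qquad \psi[f+g_u,f+g_v]\le0\quad\forall u\in F^+ .$$

Differentiating the maximality condition gives these inequalities only for $u=\hat u^\pm$.

**Proof.** Let $u\in F^-$ and $e=v-\hat u^-$. Take a cycle $c$ supported in $\tau\le0$, with $\dot c\in F^--\hat u^-$, which is constant on $[-2,-1]$ and equals $\tau(u-\hat u^-)$ on $[-1,0]$. Add $e$ to its derivative on $[-1-\kappa,-1]$, and cancel the resulting jump by (10) with $\ell=O(\kappa)$.

We obtain a transition from $0$ to $0$, hence a critical variation with $y=0$. For it,
$$\Omega=\kappa\big(\dot S^-e+2V(c(-1),e)\big)+O(\kappa^2)=\kappa\,\psi[f+g_u,g_e]+O(\kappa^2).$$
Since $\dot S^-(u-\hat u^-)=0$, the coefficient of $\kappa$ equals $\psi[f+g_u,f+g_v]$. It is nonnegative by $C_0$. The right side is symmetric. ∎

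**Example 7.1 (junction cycles cannot be omitted).** Let $U$ be the triangle with vertices $v_1=(1,0)$, $v_2=(1,1)$, $v_3=(-2,-1)$, and let $\mu_i(u)$ be the barycentric coordinates. On $[-1,1]$ consider $\dot x=u$, $x(-1)=(-1,0)$, $x(1)=0$, and

$$J=\int\Big(\mu_1x_1^2+\tfrac76\mu_2\big(x_1+\tfrac12x_2\big)^2+\kappa|x|^2\Big)dt\to\min,\qquad\kappa=\tfrac1{64}.$$

Take $\hat u=v_1$, $\hat x=(t,0)$ for $t<0$, and $\hat u=0$, $\hat x=0$ for $t>0$. Subtracting the total derivative $(1+\kappa)x_1^2u_1$ turns the integrand into

$$\mu_2\Big(\tfrac76\big(x_1+\tfrac12x_2\big)^2-x_1^2\Big)+(2+3\kappa)\mu_3x_1^2+\kappa x_2^2 .$$

In this form the costate of $x$ is zero, and the multiplier is unique. We have $\hat d=t^2\big(\mu_2/6+(2+3\kappa)\mu_3\big)$ for $t<0$, and $\hat d=0$ for $t>0$. So Assumptions 1–3 hold.

For $t>0$, the functional $L[\lambda,t](c)$ is the integral of the original integrand along $c$, so it is at least $\kappa\int|c|^2d\tau$. Critical variations have $y=0$ for $t<0$, their transitions contribute nothing, and $\Omega\ge\kappa\gamma$. Thus the conditions on the arcs and the condition on the second variation all hold in strengthened form.

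Now leave $\hat x$ at $t=-h$. Apply $v_2$ for time $h$, then $(0,-\frac13)$ for time $3h$, and then stay at the origin. The cost changes by
$$h^3\Big(\frac7{24}+\frac{5\kappa}3-\frac{1+\kappa}3\Big)=-\frac{h^3}{48}.$$
Hence $\hat w$ is not a $\Pi$-minimum.

## APPENDIX

We prove Theorem 5.1 and complete the proof of Theorem 6.1.

Let $\mathcal T\subset R^s$ be the subspace of the vectors $\Psi'\bar p$ generated through (8) by all $\xi(0)$, all bounded $\bar u\in\vec F$, and all jumps $e_j\in\vec Z_j$ of $y$. For any $(\alpha,\beta)$, find $\psi$ from the equation in (3) and the condition at $T$. Then

$$(\alpha,\beta)\,\Psi'\bar p=(l_{x_0}-\psi(0))\,\xi(0)-\int_0^TS\bar u\,dt-\sum_jS(t_j)e_j .$$

Hence $\mathcal L=\mathcal T^\perp$.

Fix a linear map that assigns to each $\theta\in\mathcal T$ a collection $(\xi(0),\bar u,e_j)$ generating it. For a variation $\bar w$, let $\bar w(\theta,\ell)$ be the result of adding this collection. The jumps are inserted by (10), and the transitions are translated to match the new $y$. This is possible for $|\theta|\le \ell/C_*$, with a fixed constant $C_*$, and it adds $\theta$ to $\Psi'\bar p$.

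### Proof of Theorem 5.1 ii) and of Theorem 6.1

Take a sequence of the corresponding class, omit the index, and put $\varepsilon^2=\gamma(w)$. We may assume $\sigma(w)\le a\varepsilon^2$. By Lemma 4.1,

$$\sigma(\Psi'\bar p)=o(\varepsilon).\tag{14}$$

Since $\sigma(w)\ge\lambda\Psi(p)$, it suffices to find $\lambda\in M_a$, depending on the index, with

$$\Phi[\lambda]-a\gamma\ge-o(\varepsilon^2).\tag{15}$$

We regard $\Phi$ and $\gamma$ as functions of $(\xi(0),\delta u)$. All estimates below are uniform in $\lambda\in M_a$. Choose $\rho\to0$ with $\rho\ge\varepsilon^{1/10}$ and, for a Pontryagin sequence, also $\rho\ge\|\delta u\|_2$.

*Step 1. Cells.* Every interval of length $\rho$ contains a point where $|y|\le\varepsilon/\sqrt\rho$. So we can divide $[0,T]$ into cells of length comparable to $\rho$, with $y=O(\varepsilon/\sqrt\rho)$ at their ends. We do this so that each $t_j$ lies in a *junction cell*, at distance at least $\rho$ from its ends. The other cells are *ordinary*.

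Write $\delta u=\sum_v\mu_v(t)(v-\hat u(t))$, with measurable convex weights on the vertices. Delete the terms with $v\notin F$ on ordinary cells, and those with $v\notin Z_j$ on junction cells. For these terms $\hat d\ge\mathrm{const}\,\rho^2$, so their $L_1$-norm is $O(\varepsilon^2/\rho^2)$.

The linear part of $\Phi-a\gamma$ does not increase, since $d\ge a\hat d$. The other parts change by $o(\varepsilon^2)$; for the term with $V$, use one integration by parts and (7).

Next multiply $(\xi(0),\delta u)$ by $\kappa=1-C\rho$, with a large constant $C$. The linear and cubic parts of $\Phi-a\gamma$ are $O(\varepsilon^2)$. Hence this functional is multiplied by $\kappa^2$, up to $O(\rho\varepsilon^2)$.

It is thus enough to prove (15) for the modified pair, for which we keep the notation. Relation (14) and the bounds on $y$ persist. The factor $\kappa$ lets us freeze $\hat u$, because $\hat u$ stays away from the relative boundary of $F$. Namely:

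- on an ordinary cell with midpoint $t'$, we have $\delta u\in F-\hat u(t')$;
- on a junction cell, $\delta u=\sum_{v\in Z_j}\mu_v(v-\hat u^\pm)$, with new weights $\mu_v\ge0$ such that $\sum\mu_v\le1$.

On the ordinary cells of one arc, the component $y^\perp$ of $y$ orthogonal to $\vec F$ is constant. Therefore $y^\perp=O(\varepsilon)$.

*Step 2. Ordinary cells.* On each such cell let $y^0$ be the mean value of $y$, and put $z=y-y^0\in\vec F$. Prolong $z$ by two straight segments to a cycle at $t'$, and apply (11).

The segments contribute $O(\varepsilon^3\rho^{-3/2})$ on each of $O(1/\rho)$ cells. Unfreezing the coefficients costs $O(\rho\varepsilon^2)$ in total. So do the quadratic cross terms of $y^0$ and $z$, because $z$ has mean zero.

For a Pontryagin sequence, replacing $E(z,z,\dot z)$ by $E(y,y,\delta u)$ costs
$$O(\|y^0\|_\infty\,\varepsilon\,\|\delta u\|_2)=O(\varepsilon^2\sqrt\rho).$$

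In the setting of Theorem 6.1, $E(z,z,\dot z)=0$, while $E(y,y,\dot y)=-\frac13\psi[g_y,[g_{y^\perp},g_{\dot y}]]$. By the Jacobi identity, $[g_e,[g_{y^\perp},g_{e'}]]$ is symmetric in $e,e'\in\vec F$. Integration by parts over the ordinary cells of an arc then gives
$$\int E(y,y,\dot y)\,dt=O(\varepsilon^2\|y\|_\infty+\varepsilon\|y\|_\infty^2)=o(\varepsilon^2).$$

In both cases, integrating over all ordinary cells, we get

$$\int\big(Q(y,y)-a|y|^2+E(y,y,\delta u)\big)dt\ \ge\int\big(Q(y^0,y^0)-a|y^0|^2\big)dt-o(\varepsilon^2).\tag{16}$$

*Step 3. A junction cell.* Let $J=[t^-,t^+]$, $y^\pm=y(t^\pm)$ and $\tau=t-t_j$. By (5), hard weights satisfy $\int|\tau|\mu_v=O(\varepsilon^2)$. Since $\mu_v\le1$, this gives $\int\mu_v=O(\varepsilon)$.

Let $m_v^\pm$ be the integrals of the soft weights over the two sides. As $y^\pm\in\vec F^\pm+O(\varepsilon)$,
$$\sum_{v,\pm}m_v^\pm(v-\hat u^\pm)\in\vec F^-+\vec F^++O(\varepsilon).$$
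Hoffman's lemma provides numbers $0\le\tilde m_v^\pm\le m_v^\pm$, with $m-\tilde m=O(\varepsilon)$, for which this inclusion is exact. The system in question is consistent, since zero solves it.

Define $\dot c$ on $J$ by deleting the hard terms of $\delta u$ and multiplying the soft ones by $\tilde m_v^\pm/m_v^\pm$. Then $\int_J\dot c=e^+-e^-$ for some $e^\pm\in\vec F^\pm$ with $e^\pm=y^\pm+O(\varepsilon)$. Put $c(t^\pm)=e^\pm$, and prolong $c$ to zero by segments in $\vec F^\pm$. As a function of $\tau$, it is a junction cycle $c_j$.

Let $r=y-c$ on $J$, prolonged by the constants $r^\pm=y^\pm-e^\pm$. Then $\eta_j=c+r$ is a transition from $r^-$ to $r^+$, and

$$\|r\|_\infty+\|\dot r\|_1+\|c\|_2=O(\varepsilon),\qquad\|c\|_\infty=O(\varepsilon^{2/3}),\qquad\int\tau^2|\dot r|\,d\tau=O(\varepsilon^2).\tag{17}$$

We compare the integral terms over $J$ with the junction functionals.

(a) By (17), in the terms with $Q$, $E$ and $|y|^2$ we may replace $y$ by $c$ and freeze the coefficients. The error is $o(\varepsilon^2)$.

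(b) Consider $\sum_v\int_J\mu_v\,(d-a\hat d)(t,v)\,dt$. By Taylor's formula, (5) and Assumption 3, the hard weights give the linear term of $\eta_j$ in $\Omega-a\gamma$, and the retained soft weights give the linear term of $L_j-a\gamma_j$. Both statements hold up to $o(\varepsilon^2)$. The discarded soft weights give a nonnegative amount.

(c) Put $W=V(t)-V(t_j)$. Integration by parts and (17) show that
$$\int_J\big(W(y,\dot y)-W(c,\dot c)\big)=2\int_JW(c,\dot r)+O(\varepsilon^2\sqrt\rho).$$
By the Cauchy inequality, $\int|\tau||c||\dot r|=O(\varepsilon^{2/3}\cdot\varepsilon\cdot\varepsilon^{1/2})=o(\varepsilon^2)$.

On each side, the form $W_1=W-\tau\dot V^\pm$ vanishes at $\tau=0$ and on $\vec F^\pm\times\vec F^\pm$, and $\dot W_1=o(1)$. Split $c=c'+c''$, with $c'\in\vec F^\pm$ and $c''\perp\vec F^\pm$, and integrate $W_1(c'',\dot c')$ by parts. This gives
$$\Big|\int W_1(c,\dot c)\Big|\le o(1)\int\big(|c|^2+\tau^2|\dot c''|\big)=o(\varepsilon^2).$$

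Finally, $\eta_j$ differs from $y|_J$ only by two straight segments. Consequently,

$$\int_JV(y,\dot y)=\int\tau\dot V^\pm(c,\dot c)+\int V(t_j)(\eta_j,\dot\eta_j)-V(t_j)(r^-,y^-)+V(t_j)(r^+,y^+)+o(\varepsilon^2).\tag{18}$$

*Step 4. Assembling a variation.* Put $y^0=r^\pm$ on the two sides of each junction cell. On each arc choose a Lipschitz function $\bar y$ with values in $y^\perp+\vec F$, so that
$$\|\bar y-y^0\|_2=o(\varepsilon),\qquad\bar y(0)=0,\qquad\bar y(T)=y(T),\qquad\bar y(t_j\pm0)=r^\pm .$$
With the same $\xi(0)$ and the transitions $\eta_j$, this is a variation $\bar w$.

We have $\int_0^t(y-\bar y)=o(\varepsilon)$ uniformly in $t$. Integrating by parts, we see that $\xi$ changes by $o(\varepsilon)$. Likewise, the terms of $\Omega_0$ other than $\int Q$ change by $o(\varepsilon^2)$.

By the Goh condition, $V(y,\dot y)=V(y^\perp,\dot y)$ on ordinary cells. For the same reason, on a whole arc

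$$\int V(\bar y,\dot{\bar y})\,dt=V(y^\perp,\bar y)\Big|_{\rm ends}-\int\dot V(y^\perp,\bar y)\,dt.\tag{19}$$

Subtract (19) from the analogous formula for $y$ on the ordinary cells. The integrals differ by $o(\varepsilon^2)$. The boundary terms leave $V(t_j)(r^-,y^-)-V(t_j)(r^+,y^+)+o(\varepsilon^2)$ at each junction, which cancels the corresponding terms of (18).

Together with (16), (a) and (b), this gives, for all $\lambda\in M_a$,

$$\Phi[\lambda]-a\gamma\ \ge\ \Omega[\lambda](\bar w)-a\gamma(\bar w)+\sum_j\big(L_j[\lambda](c_j)-a\gamma_j(c_j)\big)-o(\varepsilon^2).\tag{20}$$

*Step 5. Passing to the critical cone.* The variation $\bar w$ satisfies (14). By Hoffman's lemma, there is $\theta\in\mathcal T$ with $\theta=o(\varepsilon)$ such that $\bar w(\theta,\ell)\in\mathcal K$ for $\ell=C_*|\theta|$. We claim that this correction changes $\Omega$ and $\gamma$ by $o(\varepsilon^2)$.

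For $\Omega_0$ and the first three terms of $\gamma$ this is clear. For the term with $V$ on the arcs it follows from (19). The linear terms of the transitions involve only the hard weights and the gap, so they change by $O(\ell\varepsilon+\ell^2)$.

By Assumption 3, $V(t_j)(c,\dot c)=0$. Hence
$$\int V(t_j)(\eta_j,\dot\eta_j)=\int V(t_j)(r,\dot r)+2\int V(t_j)(c,\dot r).$$
Attribute the inserted piece and the translation to $r$. The first integral on the right then changes by $O(\ell\varepsilon)$. The second does not change, because in the gap $c=c(0)\in\vec Z_j^-\cap\vec Z_j^+$, and Assumption 3 applies.

Now (12) for the corrected variation, together with (20), yields (15). ∎

### Proof of Theorem 5.1 i) and iii)

In case iii), put
$$B=\{\lambda\in\mathcal G:\ \alpha\ge0,\ \|\lambda\|\le1,\ d\ge a\hat d\}.$$

In case i), put $a=0$. An element of $\mathcal L$ with $\alpha=0$ and $S\equiv0$ is zero, by the Lyusternik condition. Hence the cone $\{\lambda\in\mathcal G:\alpha\ge0,\ d\ge0\}$ is pointed. Let $B$ be its intersection with a hyperplane that misses the origin and cuts all its rays.

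In both cases $B$ is convex and compact.

**Lemma A1.** *Take $\bar w\in\mathcal K$, junction cycles $c_j$, and finitely many cycles $c^i$ at interior points $t^i$. Put*
$$R(\lambda)=\Omega[\lambda](\bar w)+\sum L_j[\lambda](c_j)+\sum L[\lambda,t^i](c^i),\qquad\Gamma=\gamma(\bar w)+\sum\gamma_j(c_j)+\sum\int|c^i|^2 .$$
*Then $R(\lambda)\ge a\Gamma$ for some $\lambda\in B$.*

**Proof.** Since $B$ is compact, we may perturb the data slightly. So we assume that the $t^i$ are distinct, and we replace $\bar w$ by $\bar w(0,\ell)$ with a small fixed $\ell$. Let $R_\theta$ and $\Gamma_\theta$ correspond to $\bar w(\theta,\ell)$. They are continuous in $\theta$.

Write $\mathcal L=\mathcal G\oplus\mathcal G'$ and $R^s=\mathcal L\oplus\mathcal L'$. By the definition of $\mathcal G$, there are functionals
$$V_i(\lambda)=V[\lambda](s_i)(e_i,e_i'),\qquad e_i,e_i'\in\vec F,$$
that form a basis of $(\mathcal G')^*$. By continuity, the $s_i$ can be taken inside the arcs, distinct from each other and from the $t^i$.

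*Step 1. A family of processes.* Let $h=\varepsilon^{2/3}$, and let all transitions be constant outside $[-P,P]$. Given $\theta$ and numbers $b_i$, build a control variation from the following pieces, which occupy disjoint sets.

1. For $|t-t_j|\le P\varepsilon$, take $\dot\eta_j((t-t_j)/\varepsilon)$.
2. On the adjacent intervals of length $O(h)$, take $\dot c_j((t-t_j\mp P\varepsilon)/h)$.
3. Near $t^i$, take $\dot c^i((t-t^i)/h)$.
4. On $[s_i,s_i+D]$, take the derivative of
$$A\Big(b_i\Big(\cos\frac{t-s_i}{\varepsilon}-1\Big)e_i+\sin\frac{t-s_i}{\varepsilon}\,e_i'\Big).$$
Here $D\sim\varepsilon^{1/12}$ is a multiple of $2\pi\varepsilon$, and $A^2D=\varepsilon^{13/6}$, so that $A/\varepsilon\to0$.
5. Elsewhere, take $\varepsilon\bar u$.

Here $\eta_j$, $\bar u$ and $\xi(0)$ belong to $\bar w(\theta,\ell)$. Let $\delta u$ be this function multiplied by $1-\sqrt h$, and let $\delta x(0)=\varepsilon\xi(0)$. By Assumption 1, $\hat u+\delta u\in U$ for small $\varepsilon$. The resulting processes depend continuously on $(\theta,b)$, and they form Pontryagin sequences as $\varepsilon\to0$.

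Up to the factor $1-\sqrt h$, we have $y=\varepsilon Y+z$, where $\varepsilon Y$ comes from pieces 1 and 5, and $z$ from the others. The function $Y$ has bounded variation. It tends to the $y$-component of $\bar w(\theta,\ell)$, both in $L_2$ and at $T$. Also $\|z\|_2=O(\varepsilon)$ and $\|z\|_1=o(\varepsilon)$.

We claim that, uniformly for $(\theta,b)$ near zero,

$$\gamma=\varepsilon^2(\Gamma_\theta+o(1)),\qquad\Psi(p)=\varepsilon(\Psi'\bar p+\theta+o(1)),\tag{21}$$

$$\lambda\Psi(p)=\varepsilon^{7/6}\Big(\sum b_iV_i(\lambda)+o(1)\Big),\qquad\lambda\in\mathcal L,\tag{22}$$

$$\lambda\Psi(p)=\varepsilon^2(R_\theta(\lambda)+o(1)),\qquad\lambda\in\mathcal G.\tag{23}$$

Apply Lemma 4.1. Relations (21), and the terms $\Omega_0$ and $\int E$, follow by rescaling time on each piece, since $h^3=\varepsilon^2$. Piece 4 contributes $o(\varepsilon^2)$ to these terms.

The linear term of $\Phi$ vanishes on pieces 3–5. On piece 1 it equals $\varepsilon^2(-\int\tau\dot S^\pm\dot\eta_j+o(1))$. On piece 2 it is $O(h^2)$. For $\lambda\in\mathcal G$ it is there $\varepsilon^2(-\frac12\int\tau^2\ddot S^\pm\dot c_j+o(1))$, by Assumption 3.

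For the term with $V$, integration by parts gives
$$\int V(\varepsilon Y+z,\varepsilon\dot Y+\dot z)=\varepsilon^2\int V(Y,\dot Y)+2\varepsilon\int V(z,\dot Y)+\int V(z,\dot z)+o(\varepsilon^2).$$
The three terms on the right behave as follows.

- The integral $\int V(Y,\dot Y)$ tends to the sum of the terms with $V$ in $\Omega$.
- The second term is supported on piece 1, where $z=hc_j(0)$. It is $O(\varepsilon h)$. For $\lambda\in\mathcal G$ it is $O(\varepsilon^2h)$, by Assumption 3.
- The third term is $O(h^2)$ on pieces 2 and 3, and $\varepsilon^{7/6}(\sum b_iV_i+o(1))$ on piece 4. For $\lambda\in\mathcal G$ it vanishes on pieces 3 and 4, and equals $\varepsilon^2(\int\tau\dot V^\pm(c_j,\dot c_j)+o(1))$ on piece 2.

As $h^2=o(\varepsilon^{7/6})$, the claim follows.

*Step 2. A second-order correction.* Let $\mathcal U\subset L_\infty$ be the open convex cone of the functions $v=\kappa(\tilde u-\hat u)$, where $\kappa>0$ and $\tilde u$ takes values in a compact subset of $\mathrm{int}\,U$. Let $\mathcal Av=\Psi'(0,\bar x(T))$, where $\dot{\bar x}=\hat f'\bar x+g_v$ and $\bar x(0)=0$. Then $\lambda\mathcal Av=-\int Sv$ for $\lambda\in\mathcal L$.

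Replace the control $u$ of Step 1 by $u+\kappa\varepsilon^2(\tilde u-u)$, which takes values in $U$. This adds $\varepsilon^2(\mathcal Av+o(1))$ to $\Psi(p)$, and $\varepsilon^2(-\int\hat Sv+o(1))$ to $\gamma$.

Let $\Sigma$ be the convex set of pairs $(v,\omega)\in\mathcal U\times R^s$ such that

- in case i): $\omega_0,\dots,\omega_\nu<0$ and $\omega_K=0$;
- in case iii): $\sigma(\omega)<a\big(\Gamma_0-\int\hat Sv\big)$.

In case iii), the right-hand side is positive on $\mathcal U$ unless $\Gamma_0=0$ and $\hat d\equiv0$. In that exceptional situation $\lambda=0\in B$ proves the lemma, so we exclude it.

The set $\Sigma$ is open in its linear hull. The linear map $\pi(v,\omega)=(\mathcal Av-\omega)|_{\mathcal G}$ takes this hull onto $\mathcal G^*$. This is trivial in case iii), and follows from the Lyusternik condition in case i). So $\pi(\Sigma)$ is nonempty, open and convex.

We assert that $-R_0\notin\pi(\Sigma)$. Suppose otherwise. Then there is an affine family $(v_\chi,\omega_\chi)\in\Sigma$, defined for small $\chi\in\mathcal G^*$, with $\pi(v_\chi,\omega_\chi)=\chi-R_0$. Correct the processes of Step 1 by $v_\chi$, with one value of $\kappa$, and put
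$$X=\Psi(p)-\varepsilon\Psi'\bar p-\varepsilon^2\omega_\chi .$$
Recall that $\mathcal L$ annihilates $\Psi'\bar p$. By (21)–(23), the continuous maps
$$(\theta,b,\chi)\mapsto\big(\varepsilon^{-1}X|_{\mathcal L'},\ \varepsilon^{-7/6}X|_{\mathcal G'},\ \varepsilon^{-2}X|_{\mathcal G}\big)$$
converge uniformly near zero to
$$\Big(\theta|_{\mathcal L'},\ \sum b_iV_i|_{\mathcal G'},\ R_\theta-R_0+\chi\Big).$$

The limit is triangular with invertible linear diagonal blocks, so it is a local homeomorphism fixing zero. By Brouwer's theorem, for all small $\varepsilon$ the equation $X=0$ has a solution $(\theta,b,\chi)$, and these solutions can be chosen tending to zero.

Recall that $\sigma(\Psi'\bar p)=0$. In case i) we obtain a Pontryagin sequence with $K=0$ and all $\varphi_i<0$, which contradicts minimality. In case iii) we obtain $\sigma(w)\le\varepsilon^2\sigma(\omega_\chi)$, which contradicts (13) by the definition of $\Sigma$. The assertion is proved.

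*Step 3. Separation.* There is therefore $\lambda\in\mathcal G$, with $\|\lambda\|=1$, such that
$$R_0(\lambda)-\int Sv\,dt\ \ge\ \lambda\omega\qquad\text{for all }(v,\omega)\in\Sigma .$$
Letting $\omega_i\to-\infty$ shows that $\alpha\ge0$. Taking the supremum over $\omega$ gives, in both cases,
$$R_0(\lambda)-\int Sv\,dt\ \ge\ a\Big(\Gamma_0-\int\hat Sv\,dt\Big)\qquad\text{for all }v\in\mathcal U .$$
Since $\mathcal U$ is a cone, $R_0(\lambda)\ge a\Gamma_0$, and $\int(d-a\hat d)(t,\tilde u(t))\,dt\ge0$ for all $\tilde u$. The latter means that $d\ge a\hat d$. Thus $\lambda$, or in case i) a positive multiple of it, lies in $B$. ∎

It remains to obtain (11). Fix $\bar w\in\mathcal K$, junction cycles $c_j$, and finitely many interior cycles $c^i$. Consider the affine functions on $B$

$$q_0=\Omega(\bar w)-a\gamma(\bar w)+\sum_j(L_j-a\gamma_j)(c_j),\qquad q_i=L[\,\cdot\,,t^i](c^i)-a\int|c^i|^2 .$$

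Dilating the $c^i$ and applying Lemma A1, we get $\max_B(q_0+\sum\kappa_iq_i)\ge0$ for all $\kappa_i\ge0$. By continuity, every convex combination of $q_0$ and the $q_i$ has a nonnegative maximum on $B$. The minimax theorem gives a point of $B$ at which all these functions are nonnegative. By compactness, some $\lambda\in B$ satisfies $q_0\ge0$ together with (11) for all interior cycles.

This $\lambda$ is nonzero. In case i) this holds by the choice of $B$. In case iii) it follows from $d\ge a\hat d$ if $\hat d\not\equiv0$. If $\hat d\equiv0$, then $F=U$, and it follows from (11).

Division by $\|\lambda\|$ preserves all the inequalities, because either $a=0$ or $\|\lambda\|\le1$. We obtain an element of $M_a$ satisfying (12). Theorem 5.1 is proved. ∎
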